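# Concave inverse maximum theorems and locally uniformly rotund norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inverse maximum theorems of Komiya, Yamauchi, and Cotrina and Fierro produce an objective function that is quasi-concave in the decision variable. We ask when it can be chosen concave in the parameter and the decision together. For parameters in a normed space and a locally compact decision set, we characterize the compact-valued correspondences that admit such an objective, and show that joint quasi-concavity gives the same class. We then prove that all bounded upper semicontinuous correspondences with closed convex values admit one if, and only if, some equivalent norm is locally uniformly rotund on the parameter set. We give an explicit Lipschitz counterexample on $\ell_\infty$, and applications to generalized Nash games and to Banach space geometry.

**Keywords:** Inverse maximum theorems; Jointly concave functions; Locally uniformly rotund norms; Generalized Nash games.

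**MSC (2020):** 46N10; 46B03; 90C31; 91A10

## 1 Introduction

By Berge's theorem, the maximizers of a continuous function over a compact set depend upper semicontinuously on the parameters. Komiya [9] proved a converse in 1997: in finite dimension, every upper semicontinuous correspondence with non-empty compact convex values is the argmax correspondence of a continuous function $\theta(x,y)$ that is quasi-concave in the decision $y$. Certain metric ranges were treated by Park and Komiya [13] in 2001 and by Aoyama [1] in 2003. In 2008, Yamauchi [17] reached locally convex ranges, for correspondences with a $G_\delta$ graph. In 2022, Cotrina and Fierro [6] showed that the $G_\delta$ condition is also necessary, and used inverse theorems to rewrite generalized Nash games as classical ones.

Our question comes from Proposition 8 of [6], where the parameter $x$ ranges over a convex subset of a normed space and the graph is convex. The function built there is in fact quasi-concave in the pair $(x,y)$. However, a jointly concave function need not have a convex argmax graph unless its value function is affine. *Which correspondences come from a jointly concave objective, and over which parameter sets do all of them?*

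The earlier answers known to us concern single-valued maps in finite dimension. In 1986, Boldrin and Montrucchio [3] obtained smooth maps as policies of concave dynamic programs. In 2008, Baes, Diehl and Necoara [2] showed that every continuous feedback law solves a jointly convex program. In 2015, Hempel *et al.* [8] gave related representations for differences of convex functions.

We answer the first question in Theorem 2, for locally compact decision sets. The $G_\delta$ condition is replaced by two conditions: the graph is the zero set of a difference of continuous convex functions, and the correspondence has a convex bound. We answer the second in Theorem 4, with decisions in arbitrary normed spaces. The good parameter sets are exactly those on which some equivalent norm is locally uniformly rotund. They include all convex subsets of separable or reflexive spaces. They do not include the unit ball of $\ell_\infty$, where $x\mapsto\inf_n|x(n)|$ is a counterexample.

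Several tools are borrowed. Convexifying after adding the square of a norm is the device of [2], and of Cepedello Boiso [4, 5] in approximation theory. The use of Stone's theorem and of series of squares to build rotund norms follows [7, 11, 12, 14]. Raja [15] studied countable unions of differences of closed convex sets in connection with renorming. We therefore claim no novelty for the equivalence of conditions (a) and (d) of Theorem 4 on a whole space; we prove it because we need it on arbitrary convex sets. Lemma 7 adapts an argument of Lindenstrauss [10].

Section 2 fixes the terminology, and Section 3 contains the inverse theorems and the examples. Section 4 deals with games and Section 5 with Banach spaces. Section 6 concludes.

## 2 Preliminaries

Vector spaces are real and topological spaces are Hausdorff. A correspondence $M:D\rightrightarrows C$ has graph $\operatorname{gra}(M)=\{(x,y):y\in M(x)\}$. It is *upper semicontinuous* if $\{x:M(x)\subseteq G\}$ is open for every open $G$.

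The *value function* of $\theta:D\times C\to\mathbb R$ is $m(x)=\sup_{y\in C}\theta(x,y)$. We say that $\theta$ *generates* $M$ if
$$M(x)=\{y\in C:\theta(x,y)=m(x)\}\quad\text{for all }x\in D.$$
A function $f$ is identified with $x\mapsto\{f(x)\}$. From now on, *concave* and *quasi-concave* refer to all the variables together. If $\theta$ is quasi-concave, the sets $\{m>r\}$ are convex. If $\theta$ is continuous, they are open.

Let $X$ and $Y$ be normed spaces and $D\subseteq X$. We call $M:D\rightrightarrows Y$ *convexly bounded* if there is a continuous convex $\psi:X\to[0,\infty)$ with $\|y\|\le\psi(x)$ on $\operatorname{gra}(M)$. This holds when $M$ has bounded range.

For a convex function $u$, put
$$\Delta_u(x,x')=u(x)+u(x')-2u\Big(\frac{x+x'}2\Big)\ge0.$$
A norm $N$ is *locally uniformly rotund (LUR) on $D$* if, for $x,x_n\in D$, the condition $\Delta_{N^2}(x,x_n)\to0$ implies $N(x_n-x)\to0$. For $D=X$ this is the usual notion. Separable spaces and reflexive spaces have equivalent LUR norms [7].

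We write $t^+=\max\{t,0\}$ and agree that $d(x,\emptyset)=1$. For an open convex $O\subseteq X$, let $O^{(n)}$ be the set of centres of the open balls of radius $1/n$ contained in $O$. These sets are convex, their union is $O$, and $d(x,O^{(n)})<1/n$ implies $x\in O$.

We use three standard facts.

- A real convex function on $X$ that is locally bounded above is continuous.
- A continuous convex function on $X$ has a *tangent* at each point, that is, a continuous affine minorant equal to it at that point.
- Every open cover of a metric space has an open refinement that is a countable union of discrete families (Stone [16]). A family is *discrete* if each point has a neighbourhood meeting at most one member.

**Lemma 1.** *Let $D,C$ be convex and let $M:D\rightrightarrows C$ have non-empty values. Consider countably many continuous convex functions $\phi_k$ on $D\times C$ and functions $u_k$ on $D$ with $\phi_k(x,y)\ge u_k(x)$. Suppose that equality holds for all $k$ exactly when $y\in M(x)$. If $\varepsilon_k>0$ and $\theta=-\sum_k\varepsilon_k\phi_k$ converges locally uniformly, then $\theta$ is continuous, concave, and generates $M$.*

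**Proof.** Continuity and concavity are clear. Moreover, $\theta(x,y)\le-\sum_k\varepsilon_ku_k(x)$, with equality exactly when $y\in M(x)$. ∎

## 3 Main results

By Theorem 2 of [6], continuous objectives correspond, under suitable assumptions, to closed $G_\delta$ graphs. These are the zero sets of continuous functions. The following result is the concave counterpart.

**Theorem 2.** *Let $X,Y$ be normed spaces, and let $C\subseteq Y$ be a non-empty convex set whose intersections with closed balls are compact. Let $M:X\rightrightarrows C$ have non-empty compact convex values. The following conditions are equivalent:*

*(a) $M$ is generated by a continuous concave function;*

*(b) $M$ is generated by a continuous quasi-concave function;*

*(c) $M$ is convexly bounded, and $\operatorname{gra}(M)$ is the zero set of a difference of two continuous convex functions on $X\times C$;*

*(d) $M$ is convexly bounded, and $(X\times C)\setminus\operatorname{gra}(M)=\bigcup_{j\in\mathbb N}(O_j\setminus Q_j)$, where $O_j$ is convex and open in $X\times C$, and $Q_j$ is convex and closed.*

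We first isolate the growth condition.

**Lemma 3.** *Under condition (b), $M$ is convexly bounded.*

**Proof.** Let $\theta$ be as in (b). For $z\in X$, the set $L_z=\{\theta\ge m(z)\}$ is closed and convex. We claim that $\|y\|/(1+\|x\|)$ is bounded on $L_z$.

Suppose that this ratio tends to infinity along $(x_n,y_n)\in L_z$. Take $y\in M(z)$, $t>\operatorname{diam}M(z)$ and $\lambda_n=t/\|y_n-y\|$. For large $n$, the points $(1-\lambda_n)(z,y)+\lambda_n(x_n,y_n)$ lie in $L_z$. Their first coordinates tend to $z$, and their second coordinates are at distance $t$ from $y$. A subsequence converges to some $(z,y')\in L_z$. Then $y'\in M(z)$ and $\|y'-y\|=t$, a contradiction.

If $m$ attains its infimum at $z$, then $\operatorname{gra}(M)\subseteq L_z$ and we are done. Otherwise, choose $z_k$ with $m(0)>m(z_k)\downarrow\inf m$. The open convex sets
$$V_k=\{x:\|x\|<k,\ m(x)>m(z_k)\}$$
contain $0$ and increase to $X$. By the claim, $M(V_k)$ is bounded in norm by some $b_k$. Let $p_k$ be the Minkowski functional of $V_k$, and put
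$$\psi=b_1+\sum_{k\ge1}b_{k+1}(2p_k-1)^+.$$
On $\frac12V_k$, the terms of index at least $k$ vanish, so $\psi$ is continuous and convex. Since $\psi\ge b_1$ everywhere and $\psi\ge b_{k+1}$ outside $V_k$, it bounds $M$. ∎

**Proof of Theorem 2.** Write $W=(X\times C)\setminus\operatorname{gra}(M)$. Clearly (a) implies (b). Condition (b) implies (d) by Lemma 3 and the identity
$$W=\bigcup_{r\in\mathbb Q}\big(\{m>r\}\times C\big)\setminus\{\theta\ge r\}.$$
Under (a), $m$ is concave and lower semicontinuous, hence continuous. The graph is the zero set of $m-\theta$, so (c) holds. Also, (c) implies (d), because $\{u<w\}=\bigcup_{r\in\mathbb Q}\{u<r\}\setminus\{w\le r\}$, and likewise for $\{w<u\}$.

It remains to prove that (d) implies (a). Let $\psi$ bound $M$, and put $\omega(x)=1+\|x\|+\psi(x)$. Let $\mathcal L$ be the vector space of differences $u-w$, where $u,w$ are continuous convex functions on $X$ with $u/\omega$ and $w/\omega$ bounded. It contains the constants, $\psi$, and the distance functions to convex sets. It is closed under finite maxima and minima, since
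$$\max\{u-w,u'-w'\}=\max\{u+w',u'+w\}-(w+w').$$

*Step 1: covering $W$ by products.* The set $C$ is separable. Fix a countable family of non-empty compact convex sets $B\subseteq C$ whose interiors in $C$ form a base. For each $j$ and $B$, put
$$O=\{x:\{x\}\times B\subseteq O_j\},\qquad Q=\{x:(\{x\}\times B)\cap Q_j\ne\emptyset\}.$$
Both sets are convex. By compactness of $B$, the first is open and the second is closed. The functions
$$g=\min\big\{(1/n-d(\cdot,O^{(n)}))^+,\ d(\cdot,Q)\big\},\qquad n\in\mathbb N,$$
belong to $\mathcal L$, and the sets $\{g>0\}$ have union $O\setminus Q$. We thus obtain a countable family of pairs $(g,B)$, with $0\le g\in\mathcal L$, such that $\{g>0\}\times B\subseteq W$ and the sets $\{g>0\}\times\operatorname{int}_CB$ cover $W$.

*Step 2: separation.* Since $C$ is a locally compact separable metric space, the unit ball of $Y^*$ has a countable subset $\Lambda$ that is dense for uniform convergence on compact subsets of $C$. Let $(x_0,y_0)\in W$. Choose $\ell\in\Lambda$ and $c\in\mathbb Q$ with $\max\ell(M(x_0))<c<\ell(y_0)$, and an integer $n>\psi(x_0)$.

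The compact set $\{y\in C:\|y\|\le n,\ \ell(y)\ge c\}$ misses $M(x_0)$. It is therefore covered by $B_1,\dots,B_s$, for some pairs $(g_i,B_i)$ with $g_i(x_0)>0$. Put
$$h=\min\{(n-\psi)^+,g_1,\dots,g_s\}.$$
Then $h(x_0)>0$, and $\ell<c$ on $M(x)$ whenever $h(x)>0$. For a large integer $R$, the function $f=(\psi+|c|-Rh)^+\in\mathcal L$ vanishes at $x_0$. Considering the cases $h(x)>0$ and $h(x)=0$, we get
$$\ell(y)-c\le f(x)\ \text{ on }\operatorname{gra}(M),\qquad \ell(y_0)-c>f(x_0).$$

*Step 3: summation.* Only countably many triples $(\ell_k,c_k,f_k)$ arise in Step 2. Write $f_k=u_k-w_k$ as in the definition of $\mathcal L$, and set
$$\phi_k(x,y)=\max\{u_k(x),\ w_k(x)+\ell_k(y)-c_k\}.$$
These functions are continuous and convex, and $\phi_k(x,y)=u_k(x)$ for all $k$ exactly when $y\in M(x)$. Moreover, $|\phi_k(x,y)|\le\kappa_k(\omega(x)+\|y\|)$ for some $\kappa_k>0$. Lemma 1 applies with $\varepsilon_k=2^{-k}/\kappa_k$. ∎

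Between metric spaces, a closed graph is automatically a $G_\delta$ set. We now determine when joint concavity is automatic as well. No compactness is required.

**Theorem 4.** *Let $D$ be a non-empty convex subset of a normed space $X$. The following conditions are equivalent:*

*(a) $X$ has an equivalent norm that is LUR on $D$;*

*(b) for every normed space $Y$, every convexly bounded upper semicontinuous $M:D\rightrightarrows Y$ with non-empty closed convex values is generated by a continuous concave function on $D\times Y$;*

*(c) every $1$-Lipschitz $f:D\to[0,1]$ is generated by an upper semicontinuous quasi-concave function on $D\times[0,1]$;*

*(d) every open subset of $D$ is a countable union of sets $P\setminus Q$, where $P,Q\subseteq D$ are convex and $Q$ is closed in $D$.*

The norm in (a) will come from the next lemma.

**Lemma 5.** *Let $\{A_j\}$ be a countable family of convex subsets of $X$. There is an equivalent norm $N$ such that, whenever $\Delta_{N^2}(x,x_n)\to0$, the following hold:*

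*(i) $\sup_{z\in[x,x_n]}|d(z,A_j)-d(x,A_j)|\to0$ for every $j$;*

*(ii) if $P,Q$ belong to the family, $x\in P$ and $d(x,Q)>0$, then there are points $p_n$ with $\|p_n-x_n\|\to0$ and $[x,p_n]\subseteq P\setminus Q$ for all large $n$.*

**Proof.** Put $d_j=d(\cdot,A_j)$ and
$$\Phi(x)=\|x\|^2+\sum_j\frac{d_j(x)^2+d_j(-x)^2}{2^j(1+d_j(0))^2}.$$
This function is continuous, convex and even, so $\Phi\ge\Phi(0)$. For each rational $r>\Phi(0)$, the Minkowski functional $N_r$ of $\{\Phi\le r\}$ is an equivalent norm, and $N_r-1$ has the same sign as $\Phi-r$. Choose $\gamma_r>0$ so small that $N^2=\sum_r\gamma_rN_r^2$ defines an equivalent norm.

Suppose that $\Delta_{N^2}(x,x_n)\to0$. Call a function $u$ *flat* if $\sup_{[x,x_n]}|u-u(x)|\to0$. For convex $u\ge0$ we have
$$\Delta_{u^2}(x,x_n)\ge\tfrac12\big(u(x)-u(x_n)\big)^2.$$
If the left side tends to zero, the values of $u$ at $x_n$ and at $(x+x_n)/2$ therefore tend to $u(x)$. Then $u$ is flat, because a convex function within $\eta$ of a constant at the ends and midpoint of a segment is within $3\eta$ of it throughout.

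As $\Delta$ is additive and non-negative, each $N_r$ is flat. Taking $r$ just above $\Phi(x)$, and also just below it when $\Phi(x)>\Phi(0)$, shows that $\Phi$ is flat. Hence $\Delta_\Phi(x,x_n)\to0$, and each $d_j$ is flat. This is (i).

For (ii), use (i) to choose $p_n\in P$ with $\|p_n-x_n\|\to0$. Then $[x,p_n]\subseteq P$. For large $n$, we have $d(\cdot,Q)>d(x,Q)/2$ on $[x,x_n]$, so $[x,p_n]$ eventually misses $Q$. ∎

**Proof of Theorem 4.** (a)⇒(b). We may assume that the norm of $X$ is LUR on $D$. Let $q=\|\cdot\|^2$, and let $a_z$ be a tangent of $q$ at $z\in D$. Given $r>0$, there is $\delta>0$ such that $\Delta_q(z,x)\ge\delta r$ for all $x\in D$ with $\|x-z\|=r$. The function $q-a_z$ is convex, vanishes at $z$, and dominates $\Delta_q(z,\cdot)$. Since $D$ is convex,
$$q(x)-a_z(x)\ge\delta\|x-z\|\qquad(x\in D,\ \|x-z\|\ge r).\tag{1}$$

Let $\psi$ bound $M$, and put $v=q+\psi$. Let $\mathcal A$ consist of the continuous affine functions $\alpha$ on $X\times Y$ such that
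$$\alpha(x,y)\le v(x)\ \text{ on }\operatorname{gra}(M),\qquad \alpha(x,y)\le v(x)+\|y\|+1\ \text{ on }X\times Y.$$
Define
$$\theta(x,y)=-\max\Big\{v(x),\ \sup_{\alpha\in\mathcal A}\alpha(x,y)\Big\}.$$
This function is concave and locally bounded, hence continuous. We have $\theta\le-v$, with equality on the graph, so $m=-v$ on $D$. We must show that the inequality is strict at $(z,y_0)$ when $z\in D$ and $y_0\notin M(z)$.

Choose $\ell\in Y^*$ of norm one and $c$ with $\sup\ell(M(z))<c<\ell(y_0)$. By upper semicontinuity, there is $r>0$ such that $\ell\le c$ on $M(x)$ for $x\in D$ with $\|x-z\|<r$. Take $\delta$ as in (1). Let $b$ be a tangent of $\psi$ at $z$, and choose $L>0$ with $b(x)-c\le L\|x-z\|$ for $\|x-z\|\ge r$. Set
$$t=\min\Big\{\frac1{1+|c|},\frac\delta L\Big\},\qquad \alpha(x,y)=a_z(x)+b(x)+t(\ell(y)-c).$$
The second inequality defining $\mathcal A$ is clear, and so is the first when $\|x-z\|<r$. At the other points of the graph,
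$$t(\ell(y)-c)\le t\big(\psi(x)-b(x)\big)+t\big(b(x)-c\big)\le\psi(x)-b(x)+q(x)-a_z(x).$$
Thus $\alpha\in\mathcal A$, and
$$m(z)-\theta(z,y_0)\ge t\big(\ell(y_0)-c\big)>0.\tag{2}$$

(b)⇒(c). Take $Y=\mathbb R$ and restrict the objective to $D\times[0,1]$.

(c)⇒(d). An open subset $G$ of $D$ equals $\{f>0\}$ for $f=\min\{1,d(\cdot,D\setminus G)\}$. If $\theta$ generates $f$, then $f(x)>0$ exactly when $\theta(x,0)<m(x)$. Hence
$$\{f>0\}=\bigcup_{r\in\mathbb Q}\{m>r\}\setminus\{\theta(\cdot,0)\ge r\},\tag{3}$$
which has the required form.

(d)⇒(a). By Stone's theorem, for each $k$ the set $D$ is covered by open sets $G_{k,l}$, $l\in\mathbb N$, each a disjoint union of open subsets of $D$ of diameter at most $1/k$. By connectedness, a segment contained in $G_{k,l}$ has length at most $1/k$. Decompose every $G_{k,l}$ as in (d), and apply Lemma 5 to all the convex sets involved.

Let $x,x_n\in D$ and $\Delta_{N^2}(x,x_n)\to0$. Given $k$, we have $x\in P\setminus Q\subseteq G_{k,l}$ for some $l$ and one of the chosen pairs $P,Q$. The points $p_n$ of Lemma 5 eventually satisfy $\|p_n-x\|\le1/k$. Thus $\limsup\|x_n-x\|\le1/k$ for every $k$, and $N$ is LUR on $D$. ∎

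**Corollary 6.** *Let $X$ have an equivalent LUR norm, and let $C$ be as in Theorem 2. A correspondence $M:X\rightrightarrows C$ with non-empty compact values is generated by a continuous concave function if, and only if, it is upper semicontinuous, convex-valued and convexly bounded.*

**Proof.** Sufficiency follows from Theorem 4. Conversely, the values are convex, and by Theorem 2 the graph is closed and $M$ is convexly bounded. So $M$ locally takes its values in a compact set, and is upper semicontinuous. ∎

Our examples rest on the following lemma, where $e_n$ is the $n$-th unit vector.

**Lemma 7.** *Let $u$ be a continuous convex function on $\ell_\infty$, bounded on the unit ball. There are $x\in\{-1,1\}^{\mathbb N}$ and $n_1<n_2<\cdots$ such that $x(n_k)=1$ and $\Delta_u(x,x-2e_{n_k})\to0$.*

**Proof.** Let $T=\{-1,0,1\}^{\mathbb N}$, and let $T_0$ consist of its elements with infinitely many zeros. Write $t\succeq s$ if $t(n)=s(n)$ whenever $s(n)\ne0$. For $s\in T_0$, put
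$$\beta(s)=\sup\{u(t):t\in T_0,\ t\succeq s\}.$$
Then $u(t)\le\beta(s)$ for every $t\in T$ with $t\succeq s$. Indeed, take $k$ disjoint infinite sets of zeros of $s$, and replace $t$ by zero on each of them in turn. This gives $k$ elements of $T_0$ above $s$ whose mean is within $1/k$ of $t$. Now use convexity and let $k\to\infty$.

Start with $s_1=0$. Given $s_k$, choose $t_k\succeq s_k$ in $T_0$ with $u(t_k)>\beta(s_k)-1/k$. Let $n_k$ be the first zero of $t_k$, and put $s_{k+1}=t_k+e_{n_k}$. The coordinatewise limit $x$ of $(s_k)$ has no zeros.

If $t\in T$ and $t\succeq t_k$, the same holds for $2t_k-t$. Hence
$$\beta(s_k)\ge u(t)\ge2u(t_k)-u(2t_k-t)>\beta(s_k)-2/k.$$
Applying this to $x$, $x-e_{n_k}$ and $x-2e_{n_k}$ gives $\Delta_u(x,x-2e_{n_k})\le4/k$. ∎

The first example shows that the conclusion of Yamauchi's theorem cannot be strengthened to joint quasi-concavity.

**Example.** On the closed unit ball $D$ of $\ell_\infty$, consider the $1$-Lipschitz function
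$$f(x)=\inf_n|x(n)|.$$
It is generated by $-|y-f(x)|$, which is concave in $y$. Suppose that an upper semicontinuous quasi-concave function on $D\times[0,1]$ generates it. Apply Lemma 5 to the convex sets in (3), and then Lemma 7 to $N^2$. The resulting point $x$ has $f(x)=1$. By Lemma 5(ii), for large $k$ there is $p_k$ with $p_k(n_k)<0$ and $f>0$ on $[x,p_k]$. But the $n_k$-th coordinate vanishes somewhere on this segment, a contradiction.

The second shows that the open sets $O_j$ in Theorem 2(d) cannot be replaced by closed ones. So the class of sets studied in [15] does not decide the problem for a single correspondence.

**Example.** Let $X=\ell_\infty\times\mathbb R$ and
$$F_n=\{x\in\ell_\infty:x(n)=0,\ |x(j)|=1\text{ for }j<n\},\qquad F=\bigcup_nF_n\times\{1/n\}.$$
Distinct sets $F_n$ are at distance at least one, so $F$ is closed. Let $M=[0,1]$ on $F$ and $M=\{0\}$ elsewhere. Then $M$ is upper semicontinuous. Each $F_n$ depends on finitely many coordinates, so the complement $(X\setminus F)\times(0,1]$ of the graph is a countable union of closed convex sets.

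If Theorem 2(d) held, its section at $y=1$ would give $X\setminus F=\bigcup_j(O_j\setminus Q_j)$, with $O_j$ open convex and $Q_j$ closed convex in $X$. Apply Lemma 5 to all the sets $O_j^{(n)}$ and $Q_j$, and Lemma 7 to $N^2(\cdot,0)$. The point $(x,0)$ lies in some $O_j^{(n)}\setminus Q_j$. By Lemma 5(i), the points $(x-e_{n_k},1/n_k)$ eventually lie in $O_j\setminus Q_j$. This is impossible, since they belong to $F$.

We close the section with locally convex ranges. The next result strengthens Proposition 10 of [6] for two classes of parameter sets.

**Proposition 8.** *Let $C$ be a non-empty compact convex subset of a locally convex space. Let $D$ be either a set of the same kind or a set satisfying the conditions of Theorem 4. A correspondence $M:D\rightrightarrows C$ with non-empty convex values is generated by a continuous concave function if, and only if, its graph is a closed $G_\delta$ set.*

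**Proof.** Necessity holds because $m-\theta$ is continuous by Berge's theorem. Conversely, let the graph be closed and equal to $\bigcap_nW_n$, with each $W_n$ open. Then $M$ is upper semicontinuous with compact values.

Suppose first that $D$ is compact. Given $(x_0,y_0)$ outside the graph, take a continuous linear $\ell$ and $c$ with $\max\ell(M(x_0))<c<\ell(y_0)$. Since $M$ is upper semicontinuous and $\ell$ is bounded on $C$, there is a continuous seminorm $\rho$ with $\ell(y)-c\le\rho(x-x_0)$ on the graph. This inequality fails on a neighbourhood of $(x_0,y_0)$. The complement of the graph is $\sigma$-compact, so countably many such neighbourhoods cover it. Apply Lemma 1 to the corresponding bounded functions $\max\{\rho(x-x_0),\ell(y)-c\}$.

In the second case, let $q$ and $a_z$ be as in (1). Fix $n$ and $z\in D$. By compactness of $M(z)$ and upper semicontinuity, there are an open neighbourhood $U$ of $z$ and a continuous convex $g:C\to[0,1]$ with
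$$g=0\text{ on }M(U),\qquad U\times g^{-1}(0)\subseteq W_n.$$
Indeed, take a positive multiple of $(d_\rho(\cdot,M(z))-1)^+$, where $d_\rho$ is the distance for a suitable continuous seminorm. By Stone's theorem, there are countably many families $\{(U_i,g_i)\}_i$ of pairs with these two properties, each with $\{U_i\}_i$ discrete, such that all the sets $U_i$ together cover $D$.

For one such family and a rational $s\in(0,1]$, put
$$Z_i=\{z\in U_i:q-a_z\ge s\text{ on }D\setminus U_i\},\qquad w_i=\sup_{z\in Z_i}a_z,$$
discarding the indices with $Z_i=\emptyset$. Each $w_i$ is convex and at most $q$, hence continuous. Define
$$\phi(x,y)=\max\Big\{q(x),\ \sup_i\big(w_i(x)+sg_i(y)\big)\Big\}.$$
The $i$-th term is at most $q(x)$ when $x\notin U_i$, so $\phi$ is continuous by discreteness. It is convex, lies between $q$ and $q+1$, and equals $q$ on the graph.

Let $(x,y)\notin W_n$. Then $x$ lies in some $U_i$ associated with $n$, and $g_i(y)>0$. By (1), $x\in Z_i$ for small $s$, and then $\phi(x,y)>q(x)$. Lemma 1, applied to all these countably many functions $\phi$, completes the proof. ∎

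## 4 Applications to generalized Nash games

Consider $p$ players with strategy sets $C_i$, payoffs $\theta_i$ on $S=\prod_iC_i$, and constraints $K_i:C_{-i}\rightrightarrows C_i$, where $C_{-i}=\prod_{j\ne i}C_j$. Let $M_i(x_{-i})$ be the set of maximizers of $\theta_i(\cdot,x_{-i})$ on $K_i(x_{-i})$. The set of equilibria is
$$GNG(\theta_i,K_i)=\{x\in S:x_i\in M_i(x_{-i})\text{ for all }i\}.$$
We write $NG(\theta_i,C_i)$ when $K_i\equiv C_i$ for all $i$.

Theorem 16 of [6] removes the constraints while keeping the payoffs continuous. When best replies are convex, the new payoffs can be made concave in the whole strategy profile.

**Theorem 9.** *Let the sets $C_i$ be non-empty and convex, and let every $M_i$ be convex-valued. Assume one of the following:*

*(i) for all $i$, $C_i$ is compact in a locally convex space, $\theta_i$ is continuous, and $K_i$ is continuous with non-empty closed values and a $G_\delta$ graph;*

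*(ii) for all $i$, $C_i$ is closed and bounded in a normed space with an equivalent norm that is LUR on $C_i$, and $M_i$ is upper semicontinuous with non-empty closed values.*

*Then there are continuous concave functions $\vartheta_i:S\to\mathbb R$ whose unconstrained best replies are the $M_i$. In particular, $GNG(\theta_i,K_i)=NG(\vartheta_i,C_i)$.*

**Proof.** Under (i), the constrained value function $m_i$ is continuous by Berge's theorem. So $\operatorname{gra}(M_i)=\operatorname{gra}(K_i)\cap\{\theta_i=m_i\}$ is a closed $G_\delta$ set, and Proposition 8 applies. Under (ii), the $\ell_2$-sum of the given norms is LUR on $C_{-i}$, and Theorem 4 applies. ∎

**Remark.** The $G_\delta$ assumption in (i) is automatic for metrizable strategy sets. In general it is needed even to obtain continuous payoffs. Take $C_1=[0,1]^I$ with $I$ uncountable, $K_1\equiv\{0\}$, and singletons for the other players. The equilibrium set is then not a $G_\delta$ set, unlike that of any classical game on $S$ with continuous payoffs.

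The rotundity assumption in (ii) is sharp, even if only the equilibria are to be preserved.

**Proposition 10.** *Let $C_1$ be a non-empty convex subset of a normed space on which no equivalent norm is LUR, and let $C_2=[0,1]$. There is a game on $C_1\times C_2$, with Lipschitz payoffs concave in each player's own variable, whose equilibrium set is not $NG(\vartheta_i,C_i)$ for any upper semicontinuous quasi-concave $\vartheta_1,\vartheta_2$.*

**Proof.** Choose an open $G\subseteq C_1$ violating Theorem 4(d), and put $f=\min\{1,d(\cdot,C_1\setminus G)\}$. The payoffs $\theta_1=0$ and $\theta_2=-|x_2-f(x_1)|$ have equilibrium set $\operatorname{gra}(f)$.

Suppose that this set equals $NG(\vartheta_i,C_i)$, and let $m_i$ be the value function of $\vartheta_i$. Its complement is then
$$\bigcup_{i=1}^2\ \bigcup_{r\in\mathbb Q}\{x:m_i(x_{-i})>r\}\setminus\{\vartheta_i\ge r\}.$$
The section at $x_2=0$ decomposes $G$ as in Theorem 4(d), a contradiction. ∎

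## 5 Application to Banach space geometry

For $D=X$, Theorem 4 characterizes the spaces with an equivalent LUR norm. Two stronger forms of the inverse theorem characterize two smaller classes. The first form omits the growth condition.

**Proposition 11.** *A normed space $X$ is finite-dimensional if, and only if, every continuous $f:X\to\mathbb R$ is generated by a continuous concave function on $X\times\mathbb R$.*

**Proof.** In finite dimension, let $b_k=\max_{\|x\|\le k}|f(x)|$. The convex function $b_1+\sum_{k\ge1}b_{k+1}(\|x\|-k+1)^+$ bounds $|f|$, so Theorem 4 applies.

In infinite dimension, take unit vectors $z_n$ at mutual distance at least $1/2$. The points $3kz_1+z_n/k$, for $k,n\ge1$, form a closed discrete set. By Tietze's theorem, some continuous $f$ takes the value $n$ at each such point. This function is unbounded on balls of arbitrarily small radius.

In contrast, a continuous convex $\psi\ge0$ is bounded on all balls of some fixed radius, because $\psi(x+h)\le\frac12\psi(2x)+\frac12\psi(2h)$. So $f$ is not convexly bounded, and Lemma 3 gives the result. ∎

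The second form asks for uniformly well-posed maxima. Say that $\theta:X\times[0,1]\to\mathbb R$ generates $f$ *uniformly* if it generates $f$, is bounded on bounded sets, and for all $R,\varepsilon>0$ there is $\eta>0$ with
$$\theta(x,y)\le m(x)-\eta\qquad\text{whenever }\|x\|\le R\text{ and }|y-f(x)|\ge\varepsilon.$$
By Enflo's theorem, a Banach space is superreflexive exactly when it has an equivalent uniformly convex norm [7, Chapter IV]. We also need the following result.

**Theorem 12** (Cepedello Boiso [4]). *A Banach space is superreflexive if, and only if, every Lipschitz function on it can be approximated, uniformly on bounded sets, by differences of convex functions that are bounded on bounded sets.*

**Proposition 13.** *A Banach space $X$ is superreflexive if, and only if, every Lipschitz $f:X\to[0,1]$ is uniformly generated by a continuous concave function.*

**Proof.** Suppose that the norm is uniformly convex and $f$ is $\lambda$-Lipschitz, with $\lambda>0$. Take the function $\theta$ from the proof of Theorem 4, with $\psi\equiv1$. It is bounded on bounded sets.

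Let $\|z\|\le R$ and $|y_0-f(z)|\ge\varepsilon$, where $\varepsilon\le1$. In that proof we may take
$$\ell(y)=\pm y,\qquad c=\ell(f(z))+\varepsilon/2,\qquad r=\varepsilon/(2\lambda),\qquad L=3/r,$$
with the sign of $y_0-f(z)$. By uniform convexity, $\delta$ in (1) can be chosen to depend only on $R$ and $r$. Then (2) gives the required inequality with $\eta=\varepsilon\min\{1,\delta r\}/6$.

Conversely, let a continuous concave $\theta$ generate $f$ uniformly, and take $\eta$ for given $R$ and $\varepsilon$. The functions $m$ and
$$m_\eta(x)=\max_{y\in[0,1]}\big(\theta(x,y)+\eta y\big)$$
are concave and bounded on bounded sets. Clearly $m_\eta\ge m+\eta f$. For $\|x\|\le R$, the quantity $\theta(x,y)+\eta y$ is at most $m(x)+\eta(f(x)+\varepsilon)$ if $|y-f(x)|<\varepsilon$, and at most $m(x)$ otherwise. Hence
$$f\le\frac{m_\eta-m}{\eta}\le f+\varepsilon\qquad\text{on }\{\|x\|\le R\}.$$
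On a given ball, every Lipschitz function has the form $af+b$, with $a,b$ constants and $f:X\to[0,1]$ Lipschitz. Theorem 12 shows that $X$ is superreflexive. ∎

## 6 Conclusions

Once the objective is required to be jointly concave, the inverse maximum problem depends on the geometry of the parameter space. For Banach parameter spaces, all bounded Lipschitz functions are generated exactly in the LUR renormable spaces. They are all generated uniformly exactly in the superreflexive spaces, and all continuous functions are generated exactly in finite dimension. The same rotundity condition governs the reduction of generalized Nash games to classical games with jointly concave payoffs.

Theorem 2 describes the individual correspondences in every normed parameter space, but it uses local compactness of the decision set. We do not know the corresponding description without that assumption.
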